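# How Long Does a Labeled Sample Last in Learning with Augmented Classes?

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with augmented classes (LAC), an unbiased risk estimator lets a learner recognize classes that are absent from its labeled data. If the testing distribution is fixed, one labeled sample serves for any number of predictions. We determine how far this extends to streams in which the known classes and their proportion stay fixed, while the new classes respond to earlier predictions.

For every $d\ge4$ we construct a hypothesis class of VC dimension at most $d$, on an uncountable domain, with the following property. On streams much longer than $n^2/d$, every learner with $n$ labeled examples can be forced to do almost as badly as the best constant prediction, although a fixed classifier in the class makes only $O(n^2/d)$ expected mistakes. This holds even if the sample is secret and all stream labels are revealed after prediction.

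We also give a matching algorithm, which uses a secret sample and the mixture proportion but no stream labels. Thus, at any fixed nontrivial accuracy and for $T\gg d$, making $T$ predictions takes $\Theta(\sqrt{dT})$ labeled examples in the worst case over classes of dimension $d$.

## 1. Introduction

A deployed classifier may meet classes that it was never trained on. In applications such as fraud or intrusion detection, these classes also change in response to what the classifier catches.

This paper studies that situation within the LAC problem (Da et al., 2014). Zhang, Zhao and Zhou (2019) model the testing distribution as a mixture of the known classes and a new class. Under this *class shift condition* they express the testing risk through labeled and unlabeled data, and prove an estimation error bound of order $n^{-1/2}+n_u^{-1/2}$ for kernel methods, with $n$ labeled and $n_u$ unlabeled examples. For the 0-1 loss and a class of dimension $d$, the same reasoning gives $O(\sqrt{d/n}+\sqrt{d/n_u})$. So on a stationary stream, $O(d)$ labeled examples maintain a fixed accuracy forever. The conference version of that work asks whether the approach can be adapted to streams with emerging classes (Zhang et al., 2020).

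The risk identity suggests that it can, since it holds in each round however the new class moves. The obstacle is that each prediction reveals something about the labeled sample. In the batch setting, uniform convergence makes reuse of the sample harmless. We show that it gives no such protection in a stream. The learner must recognize a new-class point on arrival, and an environment that has traced the labeled sample can make this impossible.

Let $\theta$ be the proportion of the known classes and $\theta_0=\min\{\theta,1-\theta\}$. Our contributions are as follows.

(1) For each $d\ge4$ we construct a class of VC dimension at most $d$ with the following lower bound. For any $0<L\le(1-\theta)T$, every learner can be forced to have error rate at least
$$\theta_0-\frac LT-8\Big(\frac{n^2}{dL}\Big)^{1/3}$$
over $T$ rounds, while a fixed classifier makes at most $L$ expected mistakes.

(2) For known $\theta$ and a secret labeled sample, we give an algorithm with excess error $O\big(\sqrt{d/T}+(dT/n^2)^{1/4}\big)$ for every class of graph dimension at most $d$. The bound does not otherwise depend on the number of known classes.

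(3) At fixed accuracy and for $T\gg d$, these bounds determine the worst-case labeled sample size as $\Theta(\sqrt{dT})$, with no logarithmic gap.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the construction and the algorithm, and Section 5 states the guarantees.

## 2. Related Work

Unbiased risk estimation for LAC builds on positive-unlabeled learning (du Plessis et al., 2014). Shu et al. (2023) extend the estimator of Zhang et al. (2019) to arbitrary losses. These analyses assume a fixed testing distribution. Mu et al. (2017) design algorithms for streams with emerging classes.

The closest sequential model is prediction with abstention under adversarial injections. Goel et al. (2023) learn every VC class given exact access to the clean distribution. Without that access, Edelman and Goel (2026) prove an $\Omega(\sqrt T)$ lower bound on the total error. Yu and Blanchard (2026) obtain sublinear error against oblivious adversaries, and against adaptive ones for structured classes. See also Blanchard et al. (2026) and Montasser (2026). We ask how large a secret clean sample must be, and our lower bound on the total error is linear in $T$. To our knowledge, this sample size has not been determined before.

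The threshold $n^2$ is familiar from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015; Bassily et al., 2016). From those lower bounds we borrow encrypted queries and interactive fingerprinting, with the arcsine distribution and score of Tardos (2008). They use query families too rich for uniform convergence, and a family of bounded VC dimension can be answered accurately forever. They therefore do not apply to our problem. Our main new ingredient is a class of bounded VC dimension in which a single fixed classifier fits almost the entire attack.

Our algorithm combines three known techniques. Random playout comes from Rakhlin et al. (2012), and Wu et al. (2024) use it with an unknown distribution. Blanc (2023) showed that subsampling controls adaptive reuse of data. The prepending procedure is due to Tosh and Hsu (2022) and Globus-Harris et al. (2022).

## 3. Problem Statement

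**Streaming LAC Problem.** Let $\mathcal X$ be a standard Borel space and $\mathcal Y=\{1,\dots,K,nc\}$, where $nc$ denotes the new class. The learner knows $\theta\in(0,1)$, a horizon $T$, and a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$.

An *environment* fixes a distribution $P_{tr}$ on $\mathcal X\times[K]$. The learner receives a sample $D_L$ of $n\ge1$ independent examples from $P_{tr}$. The environment sees neither $D_L$ nor the learner's coins. In each round $t=1,\dots,T$:

1. The environment chooses a distribution $Q_t$ on $\mathcal X$, using its own coins and the history $(x_s,y_s,\hat y_s)_{s<t}$.
2. With probability $\theta$, the example $(x_t,y_t)$ is a fresh draw from $P_{tr}$. Otherwise $x_t\sim Q_t$ and $y_t=nc$.
3. The learner sees $x_t$ and predicts $\hat y_t$.

The class shift condition thus holds in every round, and the stream supplies the unlabeled data. A learner *with feedback* also sees $y_t$ after predicting. The excess error is
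$$\mathcal E=\frac1T\,\mathbb E\Big[\sum_{t}\mathbb 1(\hat y_t\ne y_t)-\min_{h\in\mathcal H}\sum_t\mathbb 1(h(x_t)\ne y_t)\Big].$$

**Notations.** The *graph dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$, $h\in\mathcal H$. For $K=1$ it is the usual VC dimension. We write $A_h=\{x:h(x)=nc\}$. The letter $C$ denotes universal constants.

We use the standard bound (Vershynin, 2018, Section 8.3)
$$\mathbb E\sup_{A\in\mathcal A}|\widehat P_m(A)-P(A)|\le C\sqrt{d/m},\tag{1}$$
where $\mathcal A$ has VC dimension at most $d$ and $\widehat P_m$ is the empirical measure of $m$ independent draws from $P$. As usual, suprema and selections over $\mathcal H$ are assumed measurable.

## 4. Our Proposal

We first build the hard class, then the environment that uses it, and finally the algorithm.

### 4.1 A Hard Hypothesis Class

Take $K=1$ and $k=\lfloor d/4\rfloor$. Each point will carry some keys and an encrypted message. The message of a new-class point lists earlier points, and later points hold the key that opens it. This keeps the VC dimension small. On arrival, however, the message is noise to a learner who lacks the key.

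Let $\Sigma=\{0,1\}^{\mathbb N}$, with the uniform measure and bitwise addition $\oplus$. Fix integers $N$ and $T$. The set of *identities* is $\mathcal I=[k]\times[N]$, and the first coordinate of an identity is its *block*.

**Paths.** A *path* is a nonempty sequence
$$\sigma=\big((t_1,i_1,R_1),\dots,(t_\ell,i_\ell,R_\ell)\big)$$
with $1\le t_1<\dots<t_\ell\le T$, identities $i_u$ in a common block, and sets $R_u\subseteq\mathcal I$, such that $i_v\in R_u$ whenever $u<v$. There are finitely many paths. Two paths in the same block *conflict* if neither is a prefix of the other. List the conflicting pairs as $\{\sigma_j,\sigma_j'\}$, $j\in[M]$.

**Points.** A point has four parts:

- an identity;
- a *ring*, which is an unordered finite subset of $\Sigma^2$;
- a *message* in $\Sigma^2$;
- a *share* in $(\Sigma^2)^M$.

Call this space $\mathcal X_{N,T}$. Fix a Borel injection $\mathrm{code}$ from finite lists of points into $\Sigma$.

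**Seeds.** A seed $\omega\in\Sigma$ supplies the finitely many strings
$$a_{t,R},\ b_{t,R},\qquad \lambda_j,\ s_j,\qquad \lambda_{\sigma,j},\ s_{\sigma,j},$$
indexed by $t\in[T]$, $R\subseteq\mathcal I$, $j\in[M]$ and paths $\sigma$. Number these strings $v=1,2,\dots$, and let the $v$-th be $\omega^{(v)}=(\omega_{2^v3^l})_{l\ge1}$. A seed is *generic* if these strings are distinct. Almost every seed is generic.

The *key* $\kappa_{t,R}=(a_{t,R},b_{t,R})$ consists of a tag and a pad. Identity $i$ has the ring
$$r_i=\{\kappa_{t,R}:t\in[T],\ R\ni i\}.$$
The share $e_\sigma$ of a path has $j$-th entry
$$e_{\sigma}(j)=\begin{cases}(\lambda_j,\ s_j)&\text{if }\sigma=\sigma_j,\\(\lambda_j,\ s_j\oplus\omega)&\text{if }\sigma=\sigma'_j,\\(\lambda_{\sigma,j},\ s_{\sigma,j})&\text{otherwise.}\end{cases}$$

For a path $\sigma$ with last triple $(t,i,R)$, define recursively
$$z_\sigma=\Big(i,\ r_i,\ \big(a_{t,R},\ b_{t,R}\oplus\mathrm{code}(z_{<\sigma})\big),\ e_\sigma\Big),\tag{2}$$
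where $z_{<\sigma}$ lists, in order, the points of the nonempty proper prefixes of $\sigma$.

**The class.** Let $\mathcal X$ be the disjoint union of all the spaces $\mathcal X_{N,T}$ and one more point $\star$. For each $N,T$ and generic $\omega$, the classifier $h_\omega$ predicts $nc$ on $\star$ and on all the points $z_\sigma$, and predicts $1$ elsewhere. Let $\mathcal H_d$ consist of all these classifiers.

**Proposition 1.** *For every $d\ge4$, the class $\mathcal H_d$ has VC dimension at most $d$.*

**Remark 1.** A classifier fixed before the stream begins must cover every path that the environment might take. The shares allow this, because two conflicting paths reveal the whole seed and so cannot help to shatter a large set. The learner never sees two conflicting paths.

### 4.2 An Environment That Traces the Sample

The environment has a seed $\omega$, a probability $q\in(0,1-\theta]$ and a threshold $\tau>0$. Under $P_{tr}$, the identity $i$ is uniform, the ring is $r_i$, the message and share are independent and uniform, and the label is $1$.

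The environment keeps a score $Z_i$ for each identity, initially zero. An identity is *retired* if it was drawn in an earlier round or its score exceeds $\tau$.

In round $t$, draw a uniform identity $I_t$. Independently, make the round *known*, *regular* or a *probe*, with probabilities $\theta$, $1-\theta-q$ and $q$. Call the round *live* if $I_t$ is not retired. Let $E_t$ be the set of unretired identities in the block of $I_t$, other than $I_t$.

- In a known round, $x_t$ is drawn from $P_{tr}$ given the identity $I_t$.
- In any other round that is not live, $x_t=\star$.
- In a live regular round, set $R_t=E_t$.
- In a live probe, draw $p_t\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$. Put each element of $E_t$ into $R_t$ independently with probability $p_t$.

In the last two cases, $x_t$ has identity $I_t$, ring $r_{I_t}$ and message
$$\big(a_{t,R_t},\ b_{t,R_t}\oplus\mathrm{code}(w_t)\big),$$
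where $w_t$ lists the points of the earlier live regular rounds in this block.

Retirement is permanent, so the triples $(s,I_s,R_s)$ of the live regular rounds in a block form a path $\sigma$. A live regular point receives the share $e_\sigma$ of the path that it completes, and therefore equals $z_\sigma$. A live probe receives a fresh uniform share.

Scores change only after a live probe. Each $i\in E_t$ is then updated by
$$Z_i\leftarrow Z_i+\mathbb 1(\hat y_t=nc)\,\frac{\mathbb 1(i\in R_t)-p_t}{\sqrt{p_t(1-p_t)}}.\tag{3}$$

This is an environment in the sense of Section 3. It privately prepares a new-class point, choosing a probe with probability $q/(1-\theta)$, and lets $Q_t$ be the point mass there. If the round turns out to be known, it discards that point and reads $I_t$ from $x_t$.

### 4.3 A Matching Algorithm

Now let $K$ and $\mathcal H$ be arbitrary. For $f:\mathcal X\to[K]$, define
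$$\mathrm{acc}(f)=P_{tr}(f(x)=y),$$
$$\nu(A)=\frac\theta2\big[P_{tr}(x\in A)+P_{tr}(x\in A,\ f(x)=y)\big].$$

Consider predicting $nc$ on $A$ and $f$ elsewhere. In round $t$ this is correct with probability $\theta P_{tr}(x\notin A,f(x)=y)+(1-\theta)Q_t(A)$. If $\mu_t$ is the conditional law of $x_t$, this probability equals
$$\theta\,\mathrm{acc}(f)+\mu_t(A)-2\nu(A).\tag{4}$$
This is the risk identity of Zhang et al. (2019) for the 0-1 loss. We also define
$$\mathrm{Adv}(h,f)=P_{tr}(h(x)=y)-P_{tr}(h(x)\ne nc,\ f(x)=y).$$

**Algorithm 1.**

1. Split half of $D_L$ into $H=\lfloor(n/d)^{1/3}\rfloor$ equal batches, discarding any remainder. Set $f_0\equiv1$. For $j=1,\dots,H$, let $h_j\in\mathcal H$ maximize the empirical version of $\mathrm{Adv}(\cdot,f_{j-1})$ on batch $j$. Let $f_j$ equal $f_{j-1}$ on $A_{h_j}$ and $h_j$ elsewhere. Choose $f$ uniformly from $f_0,\dots,f_{H-1}$.

2. Convert the other $m=\lceil n/2\rceil$ examples into $u_1,\dots,u_m$. An example $(x,y)$ becomes $x$ with probability $\theta(1+\mathbb 1(f(x)=y))/2$. Otherwise it becomes a symbol $\bot\notin\mathcal X$.

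3. Divide the stream into epochs of length $B=\min\{T,\lfloor n\sqrt{d/T}\rfloor\}$, the last possibly shorter. In an epoch of length $\ell$, renumber the rounds $1,\dots,\ell$.

4. In each round $t$, draw afresh a uniform tuple $J=(J_1,\dots,J_{2\ell})$ of distinct indices from $[m]$. Set
$$G_t(A)=\sum_{s<t}\mathbb 1_A(x_s)+2\sum_{s=t+1}^{\ell}\mathbb 1_A(u_{J_s})-2\sum_{s=\ell+1}^{2\ell}\mathbb 1_A(u_{J_s}).$$
Let $\widehat A_t$ be the union of all maximizers of $G_t$ over $\{A_h:h\in\mathcal H\}$. Predict $nc$ if $x_t\in\widehat A_t$, and $f(x_t)$ otherwise.

If $T<256d$ or $n^2<dT$, the algorithm predicts arbitrarily instead.

## 5. Theoretical Analysis

We state the lower bound first and then the upper bound. The proofs are in the appendices.

### 5.1 Lower Bound

**Theorem 1.** *Let $d\ge4$, $\theta\in(0,1)$, $n,T\ge1$ and $0<L\le(1-\theta)T$. For every learner, possibly randomized and with feedback, there are an environment and a fixed $h^*\in\mathcal H_d$ such that*
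$$\mathbb E\sum_t\mathbb 1(h^*(x_t)\ne y_t)\le L$$
*and*
$$\frac1T\,\mathbb E\sum_t\mathbb 1(\hat y_t\ne y_t)\ \ge\ \theta_0-\frac LT-8\Big(\frac{n^2}{dL}\Big)^{1/3}.$$

**Remark 2.** Take $\theta=1/2$, let $L$ be a large constant times $n^2/d$, and let $T$ grow. The error rate of $h^*$ tends to zero, while the learner errs in at least 49% of the rounds in expectation. With feedback, the learner collects about $T/2$ fresh labeled examples from $P_{tr}$. They do not help, because the environment sees them too.

### 5.2 Upper Bound

**Theorem 2.** *Let $\mathcal H$ have graph dimension at most $d$, where $d\ge1$. For every $K$, every known $\theta$ and every environment, Algorithm 1, which uses no feedback, satisfies*
$$\mathcal E\le C\left(\sqrt{\frac dT}+\Big(\frac{dT}{n^2}\Big)^{1/4}\right).$$

### 5.3 Overview of Theoretical Results

Fix $K$ and $\theta$. Let $n^*(d,T,\epsilon)$ be the least $n$ for which every class of graph dimension at most $d$ has a learner with $\mathcal E\le\epsilon$ in all environments.

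**Corollary 3.** *Let $0<\epsilon<\theta_0$, $d\ge4$ and $T\ge Cd/\epsilon^2$. With or without feedback,*
$$\frac{(\theta_0-\epsilon)^2}{128}\sqrt{dT}\ \le\ n^*(d,T,\epsilon)\ \le\ \frac{C}{\epsilon^2}\sqrt{dT}.$$

At fixed accuracy, adaptive new classes therefore raise the worst-case labeled sample size from $O(d)$ to $\Theta(\sqrt{dT})$. The two bounds match in $d$ and $T$, but not in $\epsilon$. The lower bound concerns the 0-1 loss and the class $\mathcal H_d$. It makes no claim about the norm-bounded kernel classes of Zhang et al. (2019).

## 6. Conclusion

The unbiased risk estimator for LAC remains valid when new classes adapt to the learner, but the labeled sample behind it wears out. At fixed accuracy and in the worst case over classes of dimension $d$, a secret sample of size $n\gg d$ lasts for $\Theta(n^2/d)$ predictions. Open questions include the exact dependence on the accuracy, the case where some classifier makes no mistakes at all, and whether finite domains or geometric classes admit the same lower bound.

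## Appendix A. Proof of Proposition 1

*Proof.* A shattered set excludes $\star$. It lies in a single $\mathcal X_{N,T}$, since some classifier labels all of it $nc$. It suffices to show that no five points in one block are shattered, since the VC dimension is then at most $4k\le d$.

Let $W$ consist of five such points, and suppose that $W\cap A_{h_\omega}$ has at least two elements. Write each element as $z_\sigma$ for some path $\sigma$. By genericity, the shares of two distinct paths have equal first components in entry $j$ exactly when these paths form the $j$-th conflicting pair.

Suppose two of the paths conflict. Their points identify $j$, and the second components of entry $j$ add up to $\omega$. These two points therefore determine $W\cap A_{h_\omega}$.

Otherwise the paths are totally ordered by the prefix relation. Let $\sigma'$ be the longest and $\sigma$ the second longest, and let $(t,i,R)$ be the last triple of $\sigma$. The last identity of $\sigma'$ lies in $R$, so the ring of $z_{\sigma'}$ contains $\kappa_{t,R}$. This is the only key in that ring whose tag matches the message of $z_\sigma$. By (2), its pad recovers the list $z_{<\sigma}$. Then $W\cap A_{h_\omega}$ consists of $z_\sigma$, $z_{\sigma'}$ and the members of that list which lie in $W$.

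The shares tell us which case applies. Hence every intersection of size at least two is a fixed function of an ordered pair of distinct points of $W$. There are at most $1+5+20<2^5$ intersections in all. □

## Appendix B. Proof of Theorem 1

Put $\alpha=(n^2/(kL))^{1/3}$. Since $k\ge d/7$,
$$(1+\pi)\alpha\le8\big(n^2/(dL)\big)^{1/3}.\tag{5}$$
We may assume $\alpha<1$, as otherwise the error bound is negative and the environment that always takes $Q_t=\delta_\star$ suffices. Use the environment of Section 4.2 with
$$q=L/T,\qquad\tau=\sqrt{L/(k\alpha)},\qquad N=\lceil(n+T)/\alpha\rceil.$$

For every generic $\omega$, the classifier $h_\omega$ is correct on $\star$ and in live regular rounds. It is almost surely correct in known rounds, because $A_{h_\omega}$ is finite and $P_{tr}$ has no atoms. It therefore errs only on probes, and makes at most $qT=L$ expected mistakes.

It remains to bound the learner's error for a uniform random $\omega$. Some generic $\omega$ then attains the bound. Two lemmas describe what the learner can see.

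**Lemma 1.** *The joint law of the keys and the interaction is unchanged if live regular points receive fresh uniform shares.*

*Proof.* Fix distinct paths $\sigma^1,\dots,\sigma^r$, no two of which conflict. Each string in the keys and in $e_{\sigma^1},\dots,e_{\sigma^r}$ has the form $\omega^{(v)}$ or $\omega^{(v)}\oplus\omega$, and no $v$ occurs twice. Its $l$-th bit is a linear form in the bits of $\omega$ whose largest index is $2^v3^l$. These indices are distinct, so the forms are linearly independent over $\mathbb F_2$. All these strings are therefore independent and uniform.

The environment never uses two conflicting paths. Consider the event that its first $r$ paths are $\sigma^1,\dots,\sigma^r$. This event, and on it the interaction before the $r$-th share is shown, are determined by the keys, the first $r-1$ shares, and coins independent of $\omega$. Given all of these, $e_{\sigma^r}$ is uniform. Induction on $r$ finishes the proof. □

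From now on all shares are fresh. Let $S$ be the set of identities in $D_L$. Let $\mathcal G_t$ be the $\sigma$-field generated by $D_L$, the learner's coins, $I_t$, $r_{I_t}$, and the identities, types, values $p_s$, sets $R_s$ and points of all earlier rounds. These $\sigma$-fields increase with $t$. They determine the earlier labels and predictions, the set $E_t$, and whether round $t$ is live.

**Lemma 2.** *There is a $\mathcal G_t$-measurable function $F_t$, from subsets of $E_t\cap S$ to $[0,1]$, with the following property. In a live round, condition on $\mathcal G_t$, on the type, and on $p_t,R_t$ when they are defined. The probability that $\hat y_t=nc$ is then $F_t(\emptyset)$ in a known round and $F_t(R_t\cap S)$ otherwise.*

*Proof.* Let $V=S\cup\{I_1,\dots,I_t\}$, which is independent of the keys. The keys with time index $t$ affect $\mathcal G_t$ only through the rings of the identities in $V$.

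If $R\cap V=R'\cap V$, then exchanging $\kappa_{t,R}$ and $\kappa_{t,R'}$ preserves the law of the keys and leaves those unordered rings unchanged. So the two keys have the same conditional law given $\mathcal G_t$. If $R\cap V=\emptyset$, the key occurs in none of those rings, and this law is uniform.

Given $\mathcal G_t$, the type, $p_t$ and $R_t$ are chosen with fresh coins, and the list $w_t$ is fixed. Also $R_t\cap V=R_t\cap S$, because $E_t$ excludes $I_1,\dots,I_t$. Thus the conditional law of the message depends only on $R_t\cap S$. When this set is empty the message is uniform, as in a known round. The remaining parts of $x_t$ have the same conditional law in all cases. □

*Proof of Theorem 1.* In a live round, let $g_t(p)$ be the mean of $F_t(R)$ when $R$ contains each element of $E_t\cap S$ independently with probability $p$. Set $\Delta_t=g_t(1)-g_t(0)$ in live rounds and $\Delta_t=0$ in the others.

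**Step 1: accuracy requires a large $\Delta_t$.** By Lemma 2, the conditional error probability in a live round is at least
$$\theta g_t(0)+(1-\theta-q)(1-g_t(1))\ \ge\ \theta_0(1-\Delta_t)-q.$$
Therefore
$$\Pr(\hat y_t\ne y_t)\ge\theta_0\big(\Pr(\text{round }t\text{ is live})-\mathbb E\Delta_t\big)-q.\tag{6}$$

**Step 2: a large $\Delta_t$ raises the scores in $S$.** Let $D_{t,i}$ be the change in $Z_i$ in round $t$. Differentiating the polynomial $g_t$ gives
$$p(1-p)g_t'(p)=\mathbb E_R\Big[F_t(R)\sum_{i\in E_t\cap S}\big(\mathbb 1(i\in R)-p\big)\Big].$$
In a live round, (3) and Lemma 2 then yield
$$\mathbb E\Big[\sum_{i\in S}D_{t,i}\,\Big|\,\mathcal G_t\Big]=q\int_0^1\frac{\sqrt{p(1-p)}\,g_t'(p)}{\pi\sqrt{p(1-p)}}\,dp=\frac{q\Delta_t}{\pi}.\tag{7}$$
In the other rounds, both ends of (7) are zero.

**Step 3: scores are bounded.** Independently of $S$, a round is a probe in the block of $i$ with probability $q/k$. The fraction in (3) has conditional second moment one. Hence, for every $i$,
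$$\sum_t\mathbb E[D_{t,i}^2\mid S]\le L/k=\alpha\tau^2.\tag{8}$$

A score stops changing once it exceeds $\tau$, so its final value is at most $\tau+\max_t|D_{t,i}|$. By (8), its conditional mean is at most $2\tau$. Summing (7) over $t$ and using $|S|\le n$ gives
$$\frac1T\sum_t\mathbb E\Delta_t\le\frac{2\pi n\tau}{L}=2\pi\alpha.\tag{9}$$

**Step 4: most rounds are live.** Condition on $S$ and let $i\notin S$. In a live probe, given $\mathcal G_t$ and $p_t$, the event $i\in R_t$ is independent of $R_t\cap S$. Lemma 2 therefore gives $\mathbb E[D_{t,i}\mid\mathcal G_t]=0$.

So $Z_i$ is a martingale. By (8) and Kolmogorov's maximal inequality, it ever exceeds $\tau$ with probability at most $\alpha$. Since $I_t$ is uniform and independent of the past,
$$\Pr(\text{round }t\text{ is not live})\le\alpha+\frac{n+T}{kN}\le2\alpha.\tag{10}$$

Now average (6) over $t$ and apply (9) and (10). Since $\theta_0\le1/2$, the error rate is at least
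$$\theta_0(1-2\alpha-2\pi\alpha)-\frac LT\ \ge\ \theta_0-(1+\pi)\alpha-\frac LT.$$
Inequality (5) completes the proof. □

## Appendix C. Proof of Theorem 2

We may assume $T\ge256d$ and $n^2\ge dT$, since $\mathcal E\le1$. Then $n\ge16d$ and $1\le B\le m/8$. Given $f$, the $u_i$ are independent and identically distributed, with $\Pr(u_i\in A)=\nu(A)$ for $A\subseteq\mathcal X$.

**Lemma 3.** $\mathbb E\sup_h\mathrm{Adv}(h,f)\le C(d/n)^{1/3}$.

*Proof.* By construction, $\mathrm{acc}(f_j)-\mathrm{acc}(f_{j-1})=\mathrm{Adv}(h_j,f_{j-1})$, and these differences sum to at most one. Batch $j$ is independent of $f_{j-1}$. Both families of events in the definition of $\mathrm{Adv}$ have VC dimension at most $d$. By (1),
$$\mathbb E\sup_h\mathrm{Adv}(h,f_{j-1})\le\mathbb E\,\mathrm{Adv}(h_j,f_{j-1})+C\sqrt{dH/n}.$$
Averaging over $j$ gives $1/H+C\sqrt{dH/n}\le C(d/n)^{1/3}$. □

In each round, write $v_t=u_{J_t}$ for the sampled point whose position in $J$ is the current position in the epoch. Its index is not used by $G_t$.

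**Lemma 4.** *With sums over the whole stream,*
$$\mathbb E\sum_t\big[\mathbb 1_{\widehat A_t}(x_t)-2\cdot\mathbb 1_{\widehat A_t}(v_t)\big]\ \ge\ \mathbb E\sup_h\sum_t\big[\mathbb 1_{A_h}(x_t)-2\nu(A_h)\big]-CT\sqrt{d/B}.$$

*Proof.* Consider an epoch of length $\ell$. For $0\le t\le\ell$, define
$$\Phi_t=\mathbb E_J\max_{h}\Big[\sum_{s\le t}\mathbb 1_{A_h}(x_s)+2\sum_{s=t+1}^\ell\mathbb 1_{A_h}(u_{J_s})-2\sum_{s=\ell+1}^{2\ell}\mathbb 1_{A_h}(u_{J_s})\Big],$$
where $\mathbb E_J$ averages over the indices only. Since $G_t$ is integer valued,
$$\max_h[G_t(A_h)+\mathbb 1_{A_h}(x_t)]=\max_hG_t(A_h)+\mathbb 1_{\widehat A_t}(x_t).$$
By the definition of $\widehat A_t$,
$$\max_h[G_t(A_h)+2\cdot\mathbb 1_{A_h}(v_t)]\ge\max_hG_t(A_h)+2\cdot\mathbb 1_{\widehat A_t}(v_t).$$

The left sides average over $J$ to $\Phi_t$ and $\Phi_{t-1}$. The indices of round $t$ are independent of $u$ and $x_1,\dots,x_t$. So the epoch contributes at least $\mathbb E[\Phi_\ell-\Phi_0]$ to the left side of the lemma.

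By (1), $\mathbb E\Phi_0\le C\sqrt{d\ell}$. If $\widehat\nu$ is the empirical measure of $u_1,\dots,u_m$, then for every $h$,
$$\Phi_\ell\ge\sum_{s\le\ell}\big[\mathbb 1_{A_h}(x_s)-2\widehat\nu(A_h)\big].$$
Sum over the at most $2T/B$ epochs. By (1), replacing $\widehat\nu$ with $\nu$ costs at most $CT\sqrt{d/m}\le CT\sqrt{d/B}$. □

The next lemma accounts for reuse of the sample.

**Lemma 5.** *In every round, $\mathbb E[\nu(\widehat A_t)-\mathbb 1_{\widehat A_t}(v_t)]\le12\sqrt{BT}/m$.*

*Proof.* Let $\xi$ consist of $f$, the environment's coins, and the randomness used to sample the stream. Put $c_t=\mathbb 1_{\widehat A_t}(x_t)$. Then $x_t$ is a function of $\xi$ and the earlier bits $c_s$.

Fix $\xi$ and $u$, and let $\Pi$ be the law of $(c_1,\dots,c_T)$. Let $\Pi^i$ be this law when every index tuple is conditioned to avoid $i$. Then $\Pi^i$ does not depend on $u_i$, and it is absolutely continuous with respect to $\Pi$.

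**One round.** Fix the earlier bits. Let $\phi$ and $\phi^i$ be the probabilities that $c_t=1$ under $\Pi$ and $\Pi^i$. Let $\eta_i$ indicate that $i$ occurs in $J$, and put $\rho=\mathbb E\eta_i=2\ell/m\le1/2$. Then
$$\phi-\phi^i=\frac{\mathrm{Cov}(c_t,\eta_i)}{1-\rho}.$$
The covariance matrix of $(\eta_i)$ has largest eigenvalue $\rho(1-\rho)m/(m-1)$. By Cauchy–Schwarz,
$$\sum_i\mathrm{Cov}(c_t,\eta_i)^2\le\phi(1-\phi)\,\rho(1-\rho)\frac m{m-1}.$$
Set $\chi_{t,i}=(\phi-\phi^i)^2/(\phi(1-\phi))$, with $0/0=0$. It follows that
$$\sum_i\chi_{t,i}\le4\rho\le8B/m.\tag{11}$$

**All rounds.** Let $\Lambda_t$ be the likelihood ratio of $\Pi^i$ to $\Pi$ on the first $t$ bits. Under $\Pi$ it is a martingale with $\Lambda_0=1$, and its increments have conditional variance $\Lambda_{t-1}^2\chi_{t,i}$. Stop it when it first reaches or exceeds $2$, or at time $T$, and call the stopped value $\Lambda$. Then
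$$\mathbb E_\Pi(\Lambda-1)^2\le4\,\mathbb E_\Pi\sum_t\chi_{t,i},\qquad(1-\Lambda_T)_+\le|\Lambda-1|.$$
The total variation distance is $\mathrm{TV}(\Pi,\Pi^i)=\mathbb E_\Pi(1-\Lambda_T)_+$. Jensen's inequality and (11) give
$$\frac1m\sum_i\mathrm{TV}(\Pi,\Pi^i)\le2\sqrt{8BT/m^2}\le6\sqrt{BT}/m.\tag{12}$$

**The bias.** Now let $\xi$ and $u$ be random again. Condition on the current index tuple, which is independent of the past, and let $i$ be the index of $v_t$. The set $\widehat A_t$ is a function of $\xi$, the earlier bits, and $(u_j)_{j\ne i}$.

If the earlier bits followed $\Pi^i$, then $u_i$ would be independent of $\widehat A_t$ given $f$. The quantity $\nu(\widehat A_t)-\mathbb 1_{\widehat A_t}(u_i)$ would then have mean zero. It lies in $[-1,1]$, so its true mean is at most $2\,\mathbb E\,\mathrm{TV}(\Pi,\Pi^i)$. The index $i$ is uniform, and (12) finishes the proof. □

*Proof of Theorem 2.* By (4), the learner's expected number of correct predictions is
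$$\mathbb E\sum_t\big[\theta\,\mathrm{acc}(f)+\mathbb 1_{\widehat A_t}(x_t)-2\nu(\widehat A_t)\big].\tag{13}$$

A classifier $h$ is correct exactly
$$\sum_t\mathbb 1_{A_h}(x_t)+\sum_t\mathbb 1(y_t\ne nc)\big[\mathbb 1(h(x_t)=y_t)-\mathbb 1_{A_h}(x_t)\big]$$
times. The terms of the second sum are independent and identically distributed, whatever the environment does. Their mean is
$$\theta\big[P_{tr}(h(x)=y)-P_{tr}(x\in A_h)\big]=\theta\,\mathrm{acc}(f)+\theta\,\mathrm{Adv}(h,f)-2\nu(A_h).$$

By (1) and Lemma 3, the expected number of correct predictions of the best $h$ is at most
$$\mathbb E\sup_h\sum_t\big[\theta\,\mathrm{acc}(f)+\mathbb 1_{A_h}(x_t)-2\nu(A_h)\big]+C\sqrt{dT}+CT(d/n)^{1/3}.$$
Subtract (13), apply Lemmas 4 and 5, and use $B\le T$. This gives
$$\mathcal E\le C\Big(\sqrt{d/B}+\sqrt{BT}/n+(d/n)^{1/3}\Big).$$

Put $a=\sqrt{d/T}$ and $b=(dT/n^2)^{1/4}$. The choice of $B$ gives $\sqrt{d/B}\le a+\sqrt2\,b$ and $\sqrt{BT}/n\le b$. Finally, $(d/n)^{1/3}=(ab^2)^{1/3}\le a+b$. □

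## Appendix D. Proof of Corollary 3

*Proof.* The upper bound follows from Theorem 2 by making each of its two terms at most $\epsilon/2$.

For the lower bound, use $\mathcal H_d$. It is also a valid class for $K>1$, with the other known labels unused. Put $\gamma=\theta_0-\epsilon$ and apply Theorem 1 with $L=\gamma T/4$. This gives
$$\mathcal E\ge\theta_0-\frac\gamma2-8\Big(\frac{4n^2}{\gamma dT}\Big)^{1/3}.$$
If $n<\gamma^2\sqrt{dT}/128$, the last term is smaller than $\gamma/2$, so $\mathcal E>\epsilon$. □
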